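# On Layer Imbalance and the Catapult Phase for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewkowycz et al. predicted that a wide two-layer linear network with initial sharpness $\lambda$ can be trained on any dataset with learning rates up to $4/\lambda$, twice the limit of linear stability. Their argument for general data is heuristic, and existing proofs of the sharp constant cover essentially one-dimensional data. We prove the prediction for every fixed dataset, with probability tending to one as the width grows. Between $2/\lambda$ and $4/\lambda$, the loss rises to the order of the width, and the weights then converge to a flatter global minimum. Above $4/\lambda$, the loss tends to infinity. The main tool is Ginsburg's observation that a discrete gradient step multiplies the layer imbalance by an explicit factor.

## 1 Introduction

We study gradient descent (GD) on a wide linear network when the learning rate is too large for every minimum near the initial point. In experiments, the loss first spikes and then falls. This is the *catapult* of Lewkowycz et al. [6]. For one training example, it is described by a map of the plane. For general data, many directions can be unstable. They share one output layer, and they can spike in turn or together.

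Our starting point is an identity of Ginsburg [4]. Gradient flow conserves the *layer imbalance* $w_1^2-w_2^2$ of two scalar layers, but a discrete step multiplies it by $1-g^2$, where $g$ is the rescaled residual. He used this to study regularization at small learning rates. We use it at large learning rates, in a scalar form for the first spike and in a determinant form for all later ones.

For an arbitrary dataset we obtain three results:

1. The first spike follows an explicit curve on which the imbalance is zero. Below $4/\lambda$, this forces the output layer to become small (Section 3).
2. Once the output layer is small, GD converges, however many directions are still unstable (Section 4).
3. Above $4/\lambda$, almost every point of the curve leads to divergence (Section 5).

## 2 Wide linear networks

Fix samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,m$, with some $x_i\ne0$. The network of width $n$ and its loss are
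$$f(x)=n^{-1/2}v^\top Wx,\qquad L=\frac1{2m}\sum_i\big(f(x_i)-y_i\big)^2 .$$
The entries of $v\in\mathbb R^n$ and $W\in\mathbb R^{n\times d}$ start as independent $N(0,1)$ variables. Both layers are trained by GD with a constant learning rate $\eta$. This is the "full model" of [6].

Directions orthogonal to all inputs play no role, so we assume that $\hat\Sigma=\frac1m\sum x_ix_i^\top$ is invertible. Let $\hat\sigma$ be its largest eigenvalue, $w^*$ the least squares solution, and $L^*$ the minimal loss.

The *sharpness* $\lambda_t$ is the largest eigenvalue of the tangent kernel $\frac1m\langle\nabla f(x_i),\nabla f(x_j)\rangle$ at step $t$. At a global minimum, it equals the largest eigenvalue of the Hessian. As $n\to\infty$, we have $\lambda_0\to\lambda:=2\hat\sigma$ in probability.

### 2.1 The catapult phase

**Theorem 2.1.** *Fix the dataset and $\eta>0$. The following holds with probability tending to $1$ as $n\to\infty$.*

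1. *If $\eta\lambda<2$, the weights converge to a global minimum.*
2. *If $2<\eta\lambda<4$, the weights converge to a global minimum with $\lambda_\infty\le2/\eta$. Moreover, $cn\le\sup_tL_t\le Cn$, where $c,C>0$ depend only on the data and $\eta$.*
3. *If $\eta\lambda>4$, then $L_t\to\infty$ as $t\to\infty$.*

We assume nothing about the labels or the spectrum of $\hat\Sigma$. Part 1 is the known lazy regime. Parts 2 and 3 are the prediction of [6, Section 2.2]. It was derived there from approximate equations for the top eigenvector of the kernel, which leave the other directions uncontrolled.

Wang et al. [11] proved convergence and balancing at large learning rates for scalar and isotropic rank-one factorization. Liang and Montúfar [7] found the exact critical learning rate for scalar factorization, which is the case $d=1$. Zhu et al. [13] analyzed catapults in quadratic approximations of ReLU networks, for one example or one-dimensional inputs.

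Meltzer, Chen and Liu [8] gave sufficient conditions based on the decrease of the total weight norm, including versions for several examples. In the present model with zero labels, their basic criterion reads $\eta\lambda<8/(d+1)$. For $d\ge3$, this covers no learning rate above $2/\lambda$. Recent work also treats spikes of stochastic GD [3] and convergence in the rich scaling [12].

### 2.2 Rescaled dynamics

Put $b=\eta\hat\sigma=\eta\lambda/2$ and $\Sigma=\hat\Sigma/\hat\sigma$. Then $0\prec\Sigma\preceq I$, and the catapult phase is $1<b<2$. Define
$$u=\sqrt{b/n}\,v,\qquad V=\sqrt{b/n}\,W^\top,\qquad \beta^*=b\,w^*/\sqrt n,$$
$$a=|u|^2,\quad B=VV^\top,\quad \beta=Vu,\quad r=\beta-\beta^*,\quad g=\Sigma r,\quad K=aI+B.$$
A superscript $+$ denotes the value after one step. GD becomes $u^+=u-V^\top g$ and $V^+=V-gu^\top$. Hence the *state* $(a,B,\beta)$ satisfies
$$
\begin{aligned}
a^+&=a-2\,g\cdot\beta+g^\top Bg,\\
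B^+&=B-g\beta^\top-\beta g^\top+a\,gg^\top,\\
r^+&=r-Kg+(g\cdot\beta)\,g .
\end{aligned}\tag{1}
$$
The loss and the sharpness are
$$L-L^*=\frac{\hat\sigma n}{2b^2}\,r^\top\Sigma r,\qquad \eta\lambda_t=\|\Sigma^{1/2}K_t\Sigma^{1/2}\|.\tag{2}$$

### 2.3 Layer imbalance

The matrix imbalance $uu^\top-V^\top V$ is conserved by gradient flow [2]. Let
$$Z=\begin{pmatrix}u^\top\\V\end{pmatrix},\qquad P=ZZ^\top=\begin{pmatrix}a&\beta^\top\\ \beta&B\end{pmatrix}.$$
The imbalance equals $Z^\top\operatorname{diag}(1,-I)Z$. So for $n>d$, the product of its $d+1$ nontrivial eigenvalues is $\pm\det P$. We need two forms of Ginsburg's identity.

**Theorem 2.2.** *(a) Every GD step satisfies $\det P^+=(1-|g|^2)^2\det P$.*

*(b) Let $\beta^*=0$, and let $e$ be a unit vector with $\Sigma e=e$. States with $\beta=\gamma e$ and $B=bI+(a'-b)ee^\top$ keep this form, and*
$$(a-a')^+=(1-\gamma^2)(a-a').$$

*Proof.* We have $Z^+=\begin{pmatrix}1&-g^\top\\-g&I\end{pmatrix}Z$, and the first factor has determinant $1-|g|^2$. This gives (a). For (b), Eq. (1) gives
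$$a^+=a+(a'-2)\gamma^2,\qquad a'^+=a'+(a-2)\gamma^2,\qquad \gamma^+=\gamma(1-a-a'+\gamma^2).\qquad\square$$

*Note.* Varre et al. [10] used a related determinant to show loss of rank under a stochastic gradient flow. We will use (a) to show that rank is preserved.

By (b), zero imbalance is preserved. We call a state as in (b) with $a=a'=\alpha$ the *balanced state* $(\alpha,\gamma)$. On balanced states, GD is the planar map of [6]:
$$\Phi(\alpha,\gamma)=\big(\alpha+(\alpha-2)\gamma^2,\ \gamma(1-2\alpha+\gamma^2)\big).$$
Direct expansion gives
$$\alpha^+\pm\gamma^+=(\alpha\pm\gamma)(1\mp\gamma)^2,\qquad 2-\alpha^+=(2-\alpha)(1+\gamma^2).\tag{3}$$

## 3 The first spike

In this section $b>1$, $\mu=1-2b$ and $M=|\mu|>1$.

### 3.1 First spike: the limit curve

We begin with a standard estimate near an unstable fixed point.

**Lemma 3.1.** *Let $F$ be a polynomial map of a real or complex Euclidean space, with $F(0)=0$, $J=DF(0)$ and $\|J\|=M>1$. For each $C_0$ there are $\rho,C>0$ such that the following holds whenever $\varepsilon M^t\le\rho$.*

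*(a) Suppose $|X_0|\le C_0\varepsilon$, and $|X_{i+1}-F(X_i)|\le C_0\varepsilon|X_i|$ whenever $|X_i|\le1$. Then $|X_t-J^tX_0|\le C(\varepsilon M^t)^2$.*

*(b) If $|X|,|X'|\le C_0\varepsilon$, then $|F^t(X)-F^t(X')|\le CM^t|X-X'|$.*

*Proof.* Suppose $|X_i|\le2C_0\varepsilon M^i$ for $i<t$. Then $|X_{i+1}-JX_i|=O(\varepsilon^2M^{2i})$, so
$$|X_t-J^tX_0|\le\sum_{i<t}M^{t-1-i}\,O(\varepsilon^2M^{2i})=O(\varepsilon^2M^{2t}).$$
For small $\rho$ this gives $|X_t|\le2C_0\varepsilon M^t$, and (a) follows by induction.

In (b), step $i$ multiplies the distance by at most $M(1+O(\varepsilon M^i))$. The claim follows because $\sum_{i<t}\varepsilon M^i\le\rho/(M-1)$. $\square$

We parametrize the unstable curve of $\Phi$ at $(b,0)$ by Poincaré's classical construction [9]. For $s\in\mathbb C$, put
$$\Psi_k(s)=\Phi^k(b,\mu^{-k}s).$$
We have $D\Phi(b,0)=\operatorname{diag}(1,\mu)$. For small $|s|$, we also have $\Phi(b,\mu^{-k-1}s)=(b,\mu^{-k}s)+O(M^{-2k})$. Lemma 3.1(b) therefore gives $|\Psi_{k+1}-\Psi_k|=O(M^{-k})$ near $0$.

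Since $\Psi_{k+1}(\mu s)=\Phi(\Psi_k(s))$, the maps $\Psi_k$ converge locally uniformly on $\mathbb C$. Their limit $\Psi(s)=(\alpha(s),\gamma(s))$ is entire. By Lemma 3.1(a), it satisfies
$$\Psi(\mu s)=\Phi(\Psi(s)),\qquad \Psi(s)=(b,s)+O(s^2).\tag{4}$$
For real $s$, Eq. (3) gives $|\gamma(s)|\le\alpha(s)$. It also gives $\alpha(s)\le b$ if $b<2$, and $\alpha(s)\ge b$ if $b>2$.

Write $X_t=(a_t-b,\,B_t-bI,\,r_t)$, and let $\Pi$ be the orthogonal projection onto $\ker(\Sigma-I)$.

**Theorem 3.2.** *Consider deterministic initial states along a sequence of widths $n\to\infty$. Assume that $\sqrt n\,X_0$ converges, with $\sqrt n\,r_0\to\xi$ and $\Pi\xi\neq0$. Let $k_n$ be even integers with $\mu^{k_n}/\sqrt n\to\kappa>0$. Write $\kappa\Pi\xi=se$, with $s>0$ and $|e|=1$. Then for every $j\in\mathbb Z$, the state at time $k_n+j$ converges to the balanced state $\Psi(\mu^js)$ in the direction $e$.*

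*Proof.* Let $F$ be the map (1) with $\beta^*=0$, written in the coordinates $X$. The true step differs from $F$ by $O(n^{-1/2}|X|)$ when $|X|\le1$.

The derivative $J=DF(0)$ is the identity on $(a,B)$ and equals $I-2b\Sigma$ on $r$. It acts as $\mu$ on the range of $\Pi$, and all its other eigenvalues have modulus less than $M$.

Apply Lemma 3.1(a) with $\varepsilon=n^{-1/2}$. For all $j$ below some $j_0$,
$$X_{k_n+j}=(0,0,\mu^jse)+O(M^{2j})+o(1)\qquad(n\to\infty).$$
Any subsequential limit $(X_j^*)_{j\le j_0}$ is an orbit of $F$. By Theorem 2.2(b) and Eq. (4), the balanced states $\Psi(\mu^js)$ form another orbit $(Y_j)$, and $|X_i^*-Y_i|=O(M^{2i})$.

After decreasing $j_0$ if needed, Lemma 3.1(b) gives $|X_j^*-Y_j|=O(M^{j+i})$ for $i<j\le j_0$. Letting $i\to-\infty$ gives $X_j^*=Y_j$. The claim for $j>j_0$ follows from the continuity of (1). $\square$

### 3.2 First spike: the output layer shrinks

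Put $(\alpha_j,\gamma_j)=\Psi(\mu^js)$. Call a real $s$ *regular* if $\gamma_j\notin\{0,1,-1\}$ for all $j\in\mathbb Z$. Since $\gamma(\cdot)$ is entire and nonconstant, all but countably many real $s$ are regular.

**Theorem 3.3.** *If $1<b<2$ and $s$ is regular, then $|\gamma_j|<\alpha_j<1$ for some $j$.*

*Proof.* By (3), (4) and regularity, $|\gamma_j|<\alpha_j$ for all $j$. The positive numbers $2-\alpha_j$ are bounded, and each step multiplies them by $1+\gamma_j^2$. Hence $\gamma_j\to0$ as $j\to\infty$.

Suppose that $\alpha_j\ge1$ for all $j$. Then
$$\alpha_j-1\ge\alpha_j-\alpha_{j+1}=(2-\alpha_j)\gamma_j^2 .$$
If $\alpha_j\le3/2$, this gives $2(\alpha_j-1)\ge\gamma_j^2$. If $\alpha_j>3/2$, the same inequality holds as soon as $\gamma_j^2\le1$. So for all large $j$,
$$|\gamma_{j+1}|=(2\alpha_j-1-\gamma_j^2)|\gamma_j|\ge|\gamma_j|>0.$$
This contradicts $\gamma_j\to0$. $\square$

*Note.* For imbalanced states, $\Phi$ describes only the mean $(a+a')/2$. It is the zero imbalance that turns $\alpha_j<1$ into the bound $a<1$ on the shared output layer. The other directions can still be unstable at this point. Their rescaled curvatures are $\sigma(\alpha_j+b)$, where $\sigma$ runs over the remaining eigenvalues of $\Sigma$.

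## 4 The later spikes

This section is deterministic, and it does not separate the directions. Put
$$R=\Sigma^{-1}-I\succeq0,\qquad T=2\Sigma^{-1}-B,\qquad \ell=\beta^\top\Sigma\beta .$$
We will show that $|g|$ stays uniformly below $1$. Theorem 2.2(a) then keeps the kernel $K$ uniformly invertible.

### 4.1 Later spikes: one-step estimates

Both lemmas concern a step with $\beta^*=0$, so that $g=\Sigma\beta$ and $\ell=g\cdot\beta$. Since $P\succeq0$, we have $\beta\beta^\top\preceq aB$. If also $T\succeq0$, then
$$\ell^2\le a\,g^\top Bg\le2a\ell,\qquad\text{so}\qquad \ell\le2a.\tag{5}$$

**Lemma 4.1.** *Let $\beta^*=0$, $a\le1$ and $h=Rg$. If $T-hh^\top\succ R$, then $T^+\succeq\frac4{17}\beta^+\beta^{+\top}$.*

*Proof.* Put $\hat T=T-hh^\top$, $y=h\cdot g$ and $c=a-|g|^2$. Since $\beta=g+h$, we have $\ell=|g|^2+y$. Thus $0\le y\le\ell$, and $|c|\le a$ by (5). Eq. (1) gives
$$T^+=\hat T+\beta\beta^\top+(1-a)gg^\top,\qquad \beta^+=-(1+a-\ell)\beta+ch+\hat Tg .$$
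By the Cauchy–Schwarz inequality, $\beta^+\beta^{+\top}\preceq Q\,(\beta\beta^\top+\hat T)\preceq Q\,T^+$, where
$$Q=(1+a-\ell)^2+c^2\,h^\top\hat T^{-1}h+2cy+g^\top\hat Tg .$$
For every vector $z$, we have $(z\cdot h)^2\le y\,z^\top Rz\le y\,z^\top\hat Tz$. Hence $h^\top\hat T^{-1}h\le y$. By (5),
$$g^\top\hat Tg=2\ell-g^\top Bg-y^2\le2\ell-\ell^2-y^2 .$$
Using $c^2+2c\le3a$ and $y\le\ell$, we obtain
$$Q\le(1+a)^2-2a\ell+3ay-y^2\le4+ay-y^2\le\tfrac{17}4.\qquad\square$$

**Lemma 4.2.** *Let $\beta^*=0$, $a\le1$, $\ell\le1$ and $T\succeq\frac15\beta\beta^\top$. Then $\ell^+\le\frac{80}{81}$.*

*Proof.* We may assume $\ell>0$, so $a>0$. Put $z=\Sigma^{1/2}\beta$, $\hat z=z/|z|$ and $N=\Sigma^{1/2}B\Sigma^{1/2}$. Then $|z|^2=\ell$, and
$$z^+=-Hz,\qquad H=N-I+(a-\ell)\Sigma,\qquad \tfrac1a zz^\top\preceq N\preceq2I-\tfrac15zz^\top .$$

We first prove a general bound. Suppose $H_-\preceq H\preceq H_+$, where $H_+\hat z=\nu\hat z$ and $H_-\hat z=(\nu-p)\hat z$. Suppose also that $H_+-H_-=wI$ on $\hat z^\perp$, with $w>p$. Write $H\hat z=(\nu-\theta p)\hat z+q$, where $\theta\in[0,1]$ and $q\perp\hat z$.

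If $q\ne0$, restrict the positive semidefinite forms $H_+-H$ and $H-H_-$ to the plane of $\hat z$ and $q$. Their determinants are nonnegative, so for some $\tau$,
$$|q|^2\le\theta p\,(w-\tau),\qquad |q|^2\le(1-\theta)p\,\tau .$$
Adding these with weights $1-\theta$ and $\theta$ gives $|q|^2\le wp\,\theta(1-\theta)$, which also holds if $q=0$. Therefore
$$\frac{\ell^+}{\ell}\le\nu^2+\theta p(w-2\nu)-\theta^2p(w-p)\le\nu^2+\frac{p\,(w-2\nu)_+^2}{4(w-p)},\tag{6}$$
where $(\cdot)_+$ is the positive part.

**CASE 1: $\ell\le a$.** Take $H_-=zz^\top-I$ and $H_+=(2-\ell)I-\frac15zz^\top$. Then $\nu=2-\frac65\ell$, $w=3-\ell$ and $p=3-\frac{11}5\ell$. By (6),
$$\ell^+\le\ell\big(2-\tfrac65\ell\big)^2+\tfrac5{24}\big(3-\tfrac{11}5\ell\big)\big(\tfrac75\ell-1\big)_+^2 .$$
On $[0,1]$, the first term has its maximum $\frac{80}{81}$ at $\ell=\frac59$ and decreases afterwards. For $\ell\le\frac57$, the second term vanishes. For $\frac57\le\ell\le1$, the sum is at most $\frac{320}{343}+\frac1{21}<\frac{80}{81}$.

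**CASE 2: $\ell>a$.** Take $H_-=\frac1azz^\top-(1+\ell-a)I$ and $H_+=I-\frac15zz^\top$. Then
$$\nu=1-\tfrac\ell5,\qquad w=2+\ell-a,\qquad \nu-p=(\ell/a-1)(1-a)\ge0.$$
So $p\le1\le w-p$. By (5), $w-2\nu=\ell-a+\frac25\ell\le\frac9{10}$. Now (6) gives
$$\ell^+\le\ell\big(1-\tfrac\ell5\big)^2+\tfrac{81}{400}\le\tfrac{16}{25}+\tfrac{81}{400}<\tfrac{80}{81}.\qquad\square$$

### 4.2 Later spikes: convergence

**Theorem 4.3.** *For each $0<\delta\le\frac1{100}$ there is $\varepsilon>0$, depending only on $\delta$ and $\Sigma$, with the following property. Assume $|\beta^*|\le\varepsilon$, and start GD from a state with*
$$a\le1-\delta,\qquad B+\tfrac15\beta\beta^\top\preceq(2-\delta)I,\qquad \ell\le1-\delta,\qquad P\succeq\delta I.\tag{7}$$
*Then $r_t^\top\Sigma r_t\le1$ for all $t$, and the weights converge to a global minimum.*

*Proof.* All implied constants depend only on $\delta$ and $\Sigma$. Put
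$$\Gamma_t=\sum_{i<t}g_ig_i^\top,\qquad m_t=\sum_{i<t}g_i .$$
We prove by induction on $t$ that
$$4\varepsilon|m_i|\le\delta\quad\text{for all } i\le t.\tag{8}$$
This is trivial for $t=0$. Assume it for some $t$.

*Step 1: the weights stay bounded.* We show by induction on $i\le t$ that
$$a_i\le1,\qquad R\Gamma_iR\preceq R,\qquad T_i\succeq\tfrac\delta2I+2R-R\Gamma_iR .\tag{9}$$
Sum the second line of (1) over $j<i$, using $\beta=(I+R)g+\beta^*$, the bounds $a_j\le1$, and (8). This gives
$$0\preceq B_i\preceq\big(2-\tfrac\delta2\big)I-\big(\Gamma_i+R\Gamma_i+\Gamma_iR\big).\tag{10}$$
With $E=R+\frac12I$, it follows that $E\Gamma_i+\Gamma_iE\preceq2I$. Hence
$$\Gamma_i=\int_0^\infty e^{-\tau E}(E\Gamma_i+\Gamma_iE)e^{-\tau E}\,d\tau\preceq E^{-1},$$
and so $R\Gamma_iR\preceq R$. The bound on $T_i=2I+2R-B_i$ follows from (10) and
$$\Gamma_i+R\Gamma_i+\Gamma_iR=(I+R)\Gamma_i(I+R)-R\Gamma_iR\succeq-R\Gamma_iR.$$

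In particular, $T_j\succeq\frac\delta2I$ for $j\le i$. The first line of (1) reads $a^+=a-g^\top Tg-2g\cdot\beta^*$. Summing it gives
$$0\le a_i\le1-\tfrac\delta2-\tfrac\delta2\operatorname{tr}\Gamma_i .$$
This proves (9). It also shows that the states up to time $t$ are uniformly bounded, and that
$$\sum_{i<t}|g_i|^2\le2/\delta.\tag{11}$$

*Step 2: the residual stays below one.* We show by induction on $i\le t$ that
$$T_i\succeq\tfrac15\beta_i\beta_i^\top,\qquad \ell_i\le1-\delta.$$
For $i=0$ this follows from (7). Let $i<t$. By (9),
$$T_i-Rg_ig_i^\top R\succeq\tfrac\delta2I+2R-R\Gamma_{i+1}R\succeq\tfrac\delta2I+R .$$
Consider the step from $(a_i,B_i,\beta_i)$ with the target set to zero. This changes $g_i$ and the next state by $O(\varepsilon)$. So for small $\varepsilon$, both lemmas apply to that step. For the true step they give
$$T_{i+1}\succeq\tfrac4{17}\beta_{i+1}\beta_{i+1}^\top-O(\varepsilon)I,\qquad \ell_{i+1}\le\tfrac{80}{81}+O(\varepsilon)\le1-\delta .$$
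Average the first inequality and $T_{i+1}\succeq\frac\delta2I$ with weights $\frac{17}{20}$ and $\frac3{20}$. For small $\varepsilon$, this gives $T_{i+1}\succeq\frac15\beta_{i+1}\beta_{i+1}^\top$. Consequently, for all $i\le t$,
$$|g_i|^2\le r_i^\top\Sigma r_i\le\ell_i+O(\varepsilon)\le1-\tfrac\delta2.\tag{12}$$

*Step 3: the imbalance does not collapse.* By (12), $\log(1-|g_j|^2)\ge-2|g_j|^2/\delta$. Theorem 2.2(a) and (11) give, for $i\le t$,
$$\det P_i=\det P_0\prod_{j<i}(1-|g_j|^2)^2\ge\delta^{d+1}e^{-8/\delta^2}.$$
Since $P_i$ is bounded, its smallest eigenvalue is bounded below. Hence so is $a_i$, and $\|K_i^{-1}\|=O(1)$.

*Step 4: the target has little effect.* The last line of (1) gives $g_i=K_i^{-1}(r_i-r_{i+1})+O(|g_i|^2)$. Summation by parts yields
$$m_t=K_0^{-1}r_0-K_t^{-1}r_t+\sum_{i=1}^t\big(K_i^{-1}-K_{i-1}^{-1}\big)r_i+\sum_{i<t}O(|g_i|^2).\tag{13}$$
We have $\|K_i-K_{i-1}\|=O(|g_{i-1}|)$ and $|r_i|=O(|g_i|)$. So the terms of the first sum are $O(|g_{i-1}||g_i|)$.

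By (11) and (12), $|m_t|\le C_1$ and $|m_{t+1}|\le C_1+1$, where $C_1$ does not depend on $t$ or $\varepsilon$. Choosing $4\varepsilon(C_1+1)\le\delta$ proves (8) for $t+1$.

*Step 5: the weights converge.* All the estimates now hold for every $t$. By (11), $g_t\to0$, so $r_t\to0$. The step of the weights $(u,V)$ is $-A_ig_i$, where $A_i$ is the linear map $z\mapsto(V_i^\top z,\,zu_i^\top)$. These maps are bounded, and $\|A_i-A_{i-1}\|=O(|g_{i-1}|)$.

Repeat (13) with $A_iK_i^{-1}$ in place of $K_i^{-1}$. Both sums converge absolutely, and the boundary term at $t$ tends to zero. So the weights converge. Their limit has $r=0$ and is a global minimum by (2). $\square$

### 4.3 Later spikes: flatness of the limit

The next argument is standard; see [1, 5]. We include it because the GD map is not invertible here.

**Theorem 4.4.** *If $|\beta^*|<1$, the initial weights from which GD converges to a global minimum with sharpness above $2/\eta$ form a null set.*

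*Proof.* The GD map is polynomial. At the origin, the eigenvalues of its derivative lie in $\{1,\,1\pm|\Sigma\beta^*|\}$ and are nonzero. So the map is a local diffeomorphism almost everywhere, and preimages of null sets are null.

At a global minimum with sharpness above $2/\eta$, the derivative is symmetric. Its eigenvalues are below $-1$ on a nonzero subspace $U$ and lie in $[-1,1]$ on $U^\perp$.

Take two points in a small ball around this minimum. Suppose that their difference has a larger component in $U$ than in $U^\perp$. Then the same holds after one step, and the component in $U$ grows by a fixed factor. So their orbits cannot both stay in the ball forever. The points whose orbits do stay therefore lie on a Lipschitz graph over a subset of $U^\perp$, which is a null set.

Countably many such open balls cover all these minima. An orbit that converges to one of the minima eventually stays in one of the balls. Taking iterated preimages completes the proof. $\square$

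## 5 Divergence

In this section $b>2$. We first find a region of the full state space from which GD diverges.

**Lemma 5.1.** *There is $\Lambda$, depending only on $\Sigma$, with the following property. If $|\beta^*|\le1$, $|r|\ge\Lambda$ and $|r|^2\ge\Lambda(a+\operatorname{tr}B)$ at some step, then $|r_t|\to\infty$.*

*Proof.* Let $S=a+\operatorname{tr}B=\|Z\|_F^2$, and let $\sigma$ be the smallest eigenvalue of $\Sigma$. For large $\Lambda$, Eq. (1) gives
$$|r^+|\ge(\sigma|r|^2-|r|)\,\sigma|r|-(1+S)|r|\ge\tfrac12\sigma^2|r|^3 .$$
Also $S^+\le(1+|g|)^2S\le4|r|^2S$. For large $\Lambda$, it follows that $|r^+|\ge2|r|$ and $|r^+|^2\ge\Lambda S^+$. $\square$

Growth of the weights alone does not put an orbit in this region, since the factor $1-2\alpha+\gamma^2$ in $\Phi$ can nearly vanish again and again. The next theorem shows that almost every orbit on the limit curve does reach it.

**Theorem 5.2.** *If $b>2$, then for almost every real $s$,*
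$$\alpha_j\to\infty\qquad\text{and}\qquad\limsup_{j\to\infty}|\gamma_j|/\alpha_j>0.$$

*Proof.* By (3), $\alpha_j$ is nondecreasing. If it is bounded, then $\gamma_j\to0$, and so $|\gamma_{j+1}|\ge2|\gamma_j|$ for large $j$. This is impossible for regular $s$, which proves the first claim. For the second, put $\varphi(s)=\gamma(s)/\alpha(s)$.

*Step 1: for $c\in[-1,1]$, the function $\gamma(s)-c\,\alpha(s)$ has only real zeros.* Define Laurent polynomials in $z$ by $\zeta_0=\sqrt b\,z$, $\omega_0=\sqrt b/z$ and
$$\zeta_{k+1}=\zeta_k-\tfrac12(\zeta_k^2+\omega_k^2)\,\omega_k,\qquad \omega_{k+1}=\omega_k-\tfrac12(\zeta_k^2+\omega_k^2)\,\zeta_k .$$
The exponents of $\zeta_k$ and $\omega_k$ lie in $[-3^k,3^k]$. Substitution shows that the pairs $\big(\zeta_k\omega_k,\ \frac12(\zeta_k^2+\omega_k^2)\big)$ form an orbit of $\Phi$.

On the circle $|z|=1$ we have $\omega_k=\bar\zeta_k$, and $|\zeta_k|^2\ge b>2$ by (3). There
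$$\zeta_{k+1}=\big(1-\tfrac12|\zeta_k|^2\big)\zeta_k-\tfrac12\bar\zeta_k^{\,3},$$
and the second term has the larger modulus. So $\zeta_k$ has winding number $(-3)^k$.

Let $k$ be even. The polynomial $z^{3^k}\omega_k$ has winding number zero, so it has no zeros in the closed unit disc. Thus $\zeta_k/\omega_k$ is holomorphic in the disc, nonconstant, and of modulus one on the circle. Hence $|\zeta_k|<|\omega_k|$ for $0<|z|<1$. Writing $c=\cos\vartheta$, we get
$$\tfrac12(\zeta_k^2+\omega_k^2)-c\,\zeta_k\omega_k=\tfrac12(\zeta_k-e^{i\vartheta}\omega_k)(\zeta_k-e^{-i\vartheta}\omega_k)\ne0 .$$

For nonreal $s$, we can write $\mu^{-k}s=\frac b2(z^2+z^{-2})$ with $0<|z|<1$. So the claim holds for $\Psi_k$. It passes to $\Psi$ by Hurwitz's theorem, because $\gamma-c\alpha$ is nonconstant by (4).

*Step 2: a set of positive measure controls the whole line.* By Step 1, $\varphi$ is meromorphic in the upper half-plane and omits $[-1,1]$. So $\varphi=\frac12(\chi+1/\chi)$ for a holomorphic function $\chi$ with $|\chi|<1$.

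Put $h=\frac12(1+\chi^2)$, so $|h|<1$. On the real line, $\varphi$ is continuous with values in $[-1,1]$. Hence $\operatorname{Re}h$ has boundary values $\varphi^2$, and $|h|$ has boundary values $|\varphi|$.

Let $dp=ds/(\pi(1+s^2))$. For even $j$, the Poisson formula and the subharmonicity of $\log|h|$ give
$$\int\varphi(\mu^js)^2\,dp=\operatorname{Re}h(i\mu^j)\le|h(i\mu^j)|\le\exp\int\log|\varphi(\mu^js)|\,dp.\tag{14}$$
Suppose that $\varphi(\mu^js)\to0$ on a set of positive measure. By Fatou's lemma, the right side of (14) tends to $0$. To get a contradiction, it suffices to find an interval on which $\varphi(\mu^js)^2\ge\frac12$ for all large $j$.

*Step 3: such an interval exists.* There is a real $s_0$ with $|\gamma(s_0)|=1$. Otherwise we would have $|\gamma(s)|<1$ and $|\gamma(\mu s)|\ge2|\gamma(s)|$ on all of $\mathbb R$, which forces $\gamma\equiv0$.

By (3), the orbit of $s_0$ has $\varphi^2=1$ from the next step on, and $\alpha_j\to\infty$. So there are an index $j_1$ and an interval around $s_0$ on which $\alpha\ge20$ and $\sqrt{1-\varphi^2}\le\frac12$ at step $j_1$.

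By (3), one step multiplies $\sqrt{1-\varphi^2}$ by
$$\frac{|1-\gamma^2|}{1+(1-2/\alpha)\gamma^2}\le\frac1{1-2/\alpha}.$$
While $\alpha\ge20$ and $\varphi^2\ge\frac12$, each step at least doubles $\alpha$. So the product of these factors is at most $\frac54$. By induction, $\sqrt{1-\varphi^2}\le\frac58$, and hence $\varphi^2\ge\frac12$, for all $j\ge j_1$. $\square$

## 6 The three phases

*Proof of Theorem 2.1.* Recall that $\beta^*=O(n^{-1/2})$. The central limit theorem shows that $\sqrt n\,X_0$ converges in law. The limit $\xi$ of $\sqrt n\,r_0$ has law $N(-bw^*,b^2I)$.

If $b<1$, the initial state satisfies (7) for a fixed $\delta$, with probability tending to one. Theorem 4.3 then gives part 1.

Let $b>1$. It suffices to show that every sequence of widths has a subsequence along which the probability tends to one. Choose even $k_n$ with $\mu^{k_n}/\sqrt n\in[1,\mu^2)$, and pass to a subsequence on which this ratio tends to some $\kappa$.

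The sequence of states is determined by $X_0$. By Skorokhod's representation theorem, we may therefore assume that $\sqrt n\,X_0$ converges almost surely. The variable $s=\kappa|\Pi\xi|$ has a density. So almost surely it is positive and regular, and Theorem 3.2 applies.

**CASE 1: $1<b<2$.** Theorem 3.3 gives $j$ with $|\gamma_j|<\alpha_j<1$. The corresponding balanced state has
$$a<1,\qquad B+\tfrac15\beta\beta^\top\prec2I,\qquad \ell<1,\qquad P\succ0.$$
So there is $\delta>0$ such that (7) holds at time $k_n+j$ for all large $n$. By Theorem 4.3, the weights converge to a global minimum. By Theorem 4.4, its sharpness is almost surely at most $2/\eta$.

It remains to bound the peak of the loss. By Lemma 3.1(a), there is $j_0\le j$ such that $|r_t|\le1$ for $t\le k_n+j_0$ and all large $n$. At the finitely many times between $k_n+j_0$ and $k_n+j$, the limit of $|r_t|$ is at most $b<2$. After that, $r_t^\top\Sigma r_t\le1$. Thus $\sup_tr_t^\top\Sigma r_t\le4$ for large $n$.

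For the lower bound, use (4) to choose $s_1>0$, depending only on $b$, such that $|\gamma(s')|\ge|s'|/2$ for $|s'|\le s_1$. Some $i\in\mathbb Z$ has $|\mu^is|\in[s_1/M,\,s_1]$. So $\sup_tr_t^\top\Sigma r_t\ge s_1^2/(8M^2)$ for large $n$. Eq. (2) now gives part 2.

**CASE 2: $b>2$.** A balanced state has $|r|=|\gamma|$ and $a+\operatorname{tr}B=2\alpha+(d-1)b$. By Theorem 5.2, almost surely some $\Psi(\mu^js)$ satisfies both conditions on $r$ in Lemma 5.1 strictly. So does the true state at time $k_n+j$ for all large $n$. Hence $L_t\to\infty$, which is part 3. $\square$

## 7 Discussion

For wide two-layer linear networks, the maximal learning rate is $4/\lambda$ on every fixed dataset. Layer imbalance enters the proof of convergence twice. During the first spike, the scalar imbalance stays at zero, so the output layer takes half of the drop in sharpness. During the later spikes, the determinant of the matrix imbalance stays away from zero, so the kernel remains invertible.

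The theorem keeps the dataset fixed as the width grows, and it gives no rate for the probability. It does not cover the boundary values $\eta\lambda\in\{2,4\}$. It also concerns a single output, as in [6]. With several outputs, the first spike may shrink only one direction of the output layer, and Section 4 would need a new argument. We leave this case open, together with deeper and nonlinear networks.
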